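\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\GBm}{\Gamma_{\mathrm{Bm}}}
\newcommand{\Gpart}{\Gamma_{\mathrm{part}}}

\title{A Square-Root Law for the Value of Noise in\\ Reputation-Based Information Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a service provider can gain by adding noise to what a society is told about prosocial actions. We work in the model of Reiffers-Masson and Sundaresan, where agents with quadratic costs care about their reputations and the provider publishes a deterministic quantization of each action. Intrinsic values have a density, a finite mean, and an interval support starting at zero. We measure a feedback by its gain, the increase in the mean action over no feedback, and we call an equilibrium monotone if a higher action never lowers expected reputation. We prove that a monotone equilibrium of a noisy feedback with $N$ thresholds has at most $\sqrt N$ times the gain of some equilibrium of a noiseless feedback with at most $N$ thresholds. The factor is exact. For suitable populations, a single flag awarded against a secret threshold with $N$ possible values beats every deterministic partition of the actions into intervals, full disclosure included, by a factor arbitrarily close to $\sqrt N$. We then show that a large gap requires a population with many peaks. If the density has $M$ monotone pieces, the worst-case ratio between the best monotone equilibrium of any feedback and the best monotone equilibrium of a noiseless threshold feedback lies between $\sqrt{M-1}$ and $7+11\sqrt M$. Two further examples show that both upper bounds fail if a privacy floor is imposed or if monotonicity is dropped.
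\end{abstract}

\section{Introduction.}

Consider a utility that places a green flag in front of each house that saves enough electricity. Neighbors see the flags and judge how prosocial each household is, and households save more in order to be judged well. Reiffers-Masson and Sundaresan \cite{RS}, building on B\'enabou and Tirole \cite{BT}, treat the choice of such a feedback as an information design problem. They analyze full disclosure (type-A), one threshold (type-B) and several thresholds (type-Bm), and they show that one threshold can induce more prosocial action than full disclosure.

All of these feedbacks are deterministic. The provider could also randomize, as in the following two schemes.
\begin{itemize}
\item It may quantize the action and pass the result through a noisy channel before publishing it.
\item It may draw each household's threshold from an announced distribution, keep the draw secret from everyone, and publish only the flag.
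\end{itemize}
The second scheme is a special case of the first when the threshold has finitely many possible values. Neither needs money or additional measurements. We would like to know how far they can improve on the feedbacks of \cite{RS}.

Noise can help for a simple reason. With a quadratic cost, an isolated reputational reward of size $x$ raises an action by at most a constant times $\sqrt x$, so several small rewards can be worth more than one large reward. A noiseless quantizer may be unable to divide its reward. If the reward comes from being confused with a small group of very prosocial agents, it goes to those who share that group's label and to nobody else. A noisy feedback can spread it over many levels of action.

Randomization is known to be strictly useful in related models of ratings \cite{RF,Xiao}. Our aim is to determine how useful it can be. Costs are quadratic throughout, and all ratios compare \emph{gains}, that is, increases in the mean action over what agents do without feedback. Our upper bounds concern \emph{monotone} equilibria, in which doing more never lowers one's expected reputation.

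\subsection{Organization and Main Results.}

Section \ref{sec:model} gives the model and the standing assumption on the population. Section \ref{sec:eq} describes monotone equilibria and establishes our main tool: the square of an agent's extra action is a convex function of the reputational rewards.

Section \ref{sec:sqrt} proves the square-root law. Noise multiplies the best gain from $N$ thresholds by at most $\sqrt N$ in monotone equilibria (Theorem \ref{thm:upper}). For suitable populations, a secret threshold comes arbitrarily close to this factor in every one of its equilibria, even against quantizers with arbitrarily many thresholds (Theorem \ref{thm:lower}).

Section \ref{sec:peaks} removes the limit on the number of thresholds. If the density has $M$ monotone pieces, no monotone equilibrium of any feedback beats the best type-Bm equilibrium by more than a factor $7+11\sqrt M$ (Theorem \ref{thm:peaks}). The order $\sqrt M$ is tight. In particular, type-Bm feedback is optimal up to an absolute constant, among monotone equilibria, for all single-peaked populations.

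Section \ref{sec:privacy} shows that the gap is unbounded, for single-peaked populations and at most three thresholds, once we impose the privacy floor of \cite{RS} or drop monotonicity. Section \ref{sec:related} compares our results with earlier work, section \ref{sec:discussion} discusses their scope, and section \ref{sec:conclusion} concludes. The appendix contains two elementary lemmas.

\section{Model.}\label{sec:model}

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{|l|l|}
\hline
\textit{Symbol} & \textit{Meaning}\\
\hline
$w\in\Omega$ & Intrinsic value (type), with cdf $F$, density $f$ and mean $\mu$.\\
$L$, $m(L)$ & Published label and the reputation it carries.\\
$R(a)$, $r(w)$ & Expected reputation of action $a$ and of type $w$.\\
$d(w)$ & Extra action of type $w$.\\
$\Gamma$, $V$ & Gain and privacy of an equilibrium.\\
$\GBm$, $\Gpart$ & Best gains of type-Bm and of partitional feedbacks.\\
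\hline
\end{tabular}
\end{table}

\textbf{Agents and actions:} There is a continuum of agents. An agent privately knows her type $w\sim F$ and chooses an action $a\ge0$. Her utility is $aw-C(a)+\beta m$, where $m$ is the society's estimate of $w$.

\medskip
\noindent\textbf{Assumption A:}
\begin{enumerate}
\item $C(a)=\alpha a^2/2$, and $\alpha,\beta>0$.
\item $F$ is carried by $\Omega=[0,\bar w)$, where $\bar w\le\infty$, and is strictly increasing there. It has a density $f$ and a finite mean $\mu$.
\end{enumerate}

\textbf{Feedback:} A feedback is a Markov kernel that turns an action into a public label $L$, independently for different agents. We use three classes.
\begin{enumerate}
\item A \emph{type-Bm} feedback with thresholds $0<\theta_1<\dots<\theta_N$ publishes the number of thresholds that $a$ reaches.
\item A \emph{partitional} feedback is deterministic, and the actions with any given label form an interval, possibly a single point. Types A, B and Bm are partitional.
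\item A \emph{noisy $N$-threshold} feedback splits the actions into $N+1$ intervals, and the law of $L$ depends only on the interval containing $a$. An example is the \emph{secret threshold} $L=1_{a\ge\Theta}$, where $\Theta$ takes $N$ positive values and its realization is hidden from the agent and the society.
\end{enumerate}

\begin{definition}
An equilibrium consists of a strategy $a(\cdot)$ and a reputation $m(\ell)\in[0,\bar w]$ for each label $\ell$, such that $m(L)=\E[w\mid L]$ almost surely, the expected reputation $R(a)$ of every action is finite, and $a(w)$ maximizes $aw-C(a)+\beta R(a)$ for every $w\in\Omega$. It is \emph{monotone} if $R$ is nondecreasing.
\end{definition}

\textbf{Gain and privacy:} Without feedback, type $w$ plays $w/\alpha$. The gain of an equilibrium and its privacy, the latter as defined in \cite{RS}, are
\[
\Gamma=\E[a(w)]-\mu/\alpha,\qquad V=\E[(w-m(L))^2].
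\]
For bounded types, $V=\Var(w)-\Var(m(L))$. Let $\GBm$ be the supremum of $\Gamma$ over the monotone equilibria of all type-Bm feedbacks. Let $\Gpart\ge\GBm$ be the supremum over all equilibria of all partitional feedbacks, with arbitrary reputations for unused labels. Our upper bounds use the smaller benchmark and our examples beat the larger one.

\textbf{Normalization:} Measuring actions by $\alpha a$ replaces $(\alpha,\beta)$ with $(1,\alpha\beta)$ and multiplies all gains by $\alpha$. We therefore take $\alpha=1$ in all proofs and formulas below. Multiplying types, actions and $\beta$ by a common factor also preserves equilibria and ratios of gains. Hence an example for one value of $\beta$ gives an example for every $(\alpha,\beta)$.

\section{Equilibria for monotone feedback schemes.}\label{sec:eq}

An agent maximizes $\beta R(a)-(a-w)^2/2$. In any equilibrium, write
\[
d(w)=a(w)-w,\qquad r(w)=R(a(w)),\qquad u(w)=\beta r(w)-d(w)^2/2 .
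\]
The function $u(w)+w^2/2$ is a maximum of affine functions of $w$, and $a(w)$ is a subgradient. So $a(\cdot)$ is nondecreasing. Also $u(w)\ge\beta R(w)\ge0$, because the agent could play $w$. Thus
\begin{equation}\label{eq:env}
u(w)=u(0)+\int_0^w d(x)\,dx,\qquad d(w)^2\le2\beta r(w).
\end{equation}
Since $\E[r(w)]=\mu$, every gain is at most $\sqrt{2\beta\mu}$. In a monotone equilibrium, $d\ge0$ and $r$ is nondecreasing.

\subsection{Reward profiles.}

A \emph{profile} $\rho$ is a nonnegative measure on $\Omega$ with finitely many atoms and no other mass. Its atoms represent the upward steps of expected reputation. The associated extra action $d_\rho$ is the right-continuous function that is zero before the first atom, falls with slope $-1$ between atoms until it reaches zero, and whose square jumps by $2\beta\rho(\{v\})$ at each atom $v$. That is, if $v<v'$ are consecutive atoms and $v\le w<v'$,
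\begin{equation}\label{eq:rec}
d_\rho(w)=\big(d_\rho(v)-(w-v)\big)_+,\qquad
d_\rho(v')^2=\big(d_\rho(v)-(v'-v)\big)_+^2+2\beta\rho(\{v'\}).
\end{equation}
The first formula also holds after the last atom. It follows that
\begin{equation}\label{eq:balance}
\tfrac12d_\rho(w)^2+\int_0^wd_\rho(x)\,dx=\beta\rho([0,w]).
\end{equation}
We put $\Gamma(\rho)=\E[d_\rho(w)]$.

Bayes' rule restricts the profiles that can occur. A \emph{test function} is a concave, piecewise linear $\Psi:[0,1]\to[0,\infty)$ with $\Psi(1)=0$. Write $\psi(w)=-\Psi'(F(w))$, a nondecreasing step function. Then $\Psi(F(x))=\E[\psi(w)1_{w\ge x}]$, and therefore
\begin{equation}\label{eq:parts}
\int\Psi(F(x))\,\rho(dx)=\E\big[\psi(w)\rho([0,w])\big].
\end{equation}
We call $\rho$ \emph{admissible} if this quantity is at most $\E[\psi(w)w]$ for every test function.

Noiseless feedbacks give the following profiles. A finite set $T=\{v_1<\dots<v_k\}\subset\Omega$ cuts $\Omega$ into cells $[v_n,v_{n+1})$, where $v_0=0$ and $v_{k+1}=\bar w$. Let $m_n$ be the mean type in cell $n$, with $m_0=0$ if $v_1=0$. The profile $\rho_T$ has an atom of size $m_n-m_{n-1}>0$ at $v_n$, for $1\le n\le k$.

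\begin{proposition}\label{prop:reduce}
Under assumption A, the following hold.
\begin{enumerate}
\item The gain of a monotone equilibrium of any feedback is at most the supremum of $\Gamma(\rho)$ over admissible profiles.
\item The gain of a monotone equilibrium of a noisy $N$-threshold feedback equals $\Gamma(\rho)$ for some admissible $\rho$ with at most $N$ atoms.
\item For every finite $T$, some type-Bm feedback with $|T|$ thresholds has a monotone equilibrium with gain $\Gamma(\rho_T)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark}: In the equilibrium of part 3, every label is used, except that the lowest one is unused and has reputation $0$ when $0\in T$. The same convention appears in \cite{RS} when all agents reach the threshold.

\begin{proof}
Fix a monotone equilibrium and a finite partition $\mathcal P$ of $\Omega$ into intervals that are closed on the left. Let $\bar r=\E[r\mid\mathcal P]=\E[m(L)\mid\mathcal P]$. This is a nondecreasing step function with $\bar r\ge r(0)\ge u(0)/\beta$. So $\rho([0,w])=\bar r(w)-u(0)/\beta$ defines a profile.

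We check that $\rho$ is admissible. Let $A=\{w\ge x\}$ and $\xi=\E[\Prob(A\mid\mathcal P)\mid L]$. Then $0\le\xi\le1$, $\E[\xi]=\Prob(A)$ and $\E[\bar r1_A]=\E[w\xi]$. Hence
\[
\E[\bar r1_A]-\E[w1_A]=\E[(w-x)(\xi-1_A)]\le0 .
\]
Together with $\E[\bar r]=\mu$, this gives $\E[\psi\bar r]\le\E[\psi w]$ for every nondecreasing step function $\psi$. Subtracting $u(0)/\beta$ from $\bar r$ lowers the left side by $\Psi(0)u(0)/\beta\ge0$, so $\rho$ is admissible.

By \eqref{eq:env}, $\frac12d(w)^2+\int_0^wd=\beta r(w)-u(0)$. Compare this with \eqref{eq:balance}. If $|r-\bar r|\le\eta$ almost everywhere on $[0,x)$, then Lemma \ref{lem:compare}, applied in both directions, gives $|\int_0^w(d-d_\rho)|\le\beta\eta$ there. Consequently
\begin{equation}\label{eq:approx}
|d^2-d_\rho^2|\le4\beta\eta\quad\text{almost everywhere on }[0,x).
\end{equation}

\emph{Part 1.} For $x<\bar w$ and $\eta>0$, the function $r$ is bounded and monotone on $[0,x]$, so a suitable $\mathcal P$ exists. Then $\E[d(w)1_{w<x}]\le\Gamma(\rho)+2\sqrt{\beta\eta}$. Let $\eta\to0$ and $x\to\bar w$.

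\emph{Part 2.} Here $r$ is a step function. Taking its steps as $\mathcal P$ gives $d=d_\rho$ almost everywhere, by \eqref{eq:approx}. If no type chooses the lowest interval of actions, $r$ takes at most $N$ values. Otherwise type $0$ chooses that interval and plays $0$, so $u(0)=\beta R(0)$. In both cases $r-u(0)/\beta$ has at most $N$ nonzero values, so $\rho$ has at most $N$ atoms.

\emph{Part 3.} Put $\theta_0=0$ and $\theta_n=v_n+d_{\rho_T}(v_n)$, and give label $n$ the reputation $m_n$. By \eqref{eq:rec}, $\theta_n>\max(\theta_{n-1},v_n)$. An action with label $n$ pays type $w$ at most
\[
\phi_n(w)=\beta m_n-\tfrac12(\theta_n-w)_+^2 .
\]
The difference $\phi_n-\phi_{n-1}$ is nondecreasing in $w$, and it vanishes at $v_n$ by \eqref{eq:rec}. So $\phi_n$ is the largest of these functions on cell $n$. A type in that cell obtains $\phi_n(w)$ by playing $\max(w,\theta_n)=w+d_{\rho_T}(w)$, an action with label $n$. The reputations therefore satisfy Bayes' rule.
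\end{proof}

\subsection{Removing the noise.}

The gain $\Gamma(\rho)$ need not be convex in $\rho$, which is why noise can help. The squared extra action, however, is convex.

\begin{proposition}\label{prop:round}
Let $X\subset\Omega$ be finite, and identify the profiles supported on $X$ with $\mathbb R_+^X$.
\begin{enumerate}
\item For each $x$, the map $\rho\mapsto d_\rho(x)^2$ is convex and nondecreasing on $\mathbb R_+^X$.
\item If $\Lambda$ is convex and nondecreasing on $\mathbb R_+^X$ and $\rho\in\mathbb R_+^X$ is admissible, then $\Lambda(\rho)\le\Lambda(\rho_T)$ for some $T\subseteq X$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\ell\ge0$, the map $q\mapsto(\sqrt q-\ell)_+^2$ has derivative $(1-\ell/\sqrt q)_+$, so it is convex and nondecreasing. By \eqref{eq:rec}, $d_\rho(x)^2$ is obtained by alternately applying such maps and adding positive multiples of coordinates of $\rho$. This proves part 1.

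Part 2 uses the standard ironing argument (see section \ref{sec:related}). It suffices to show that $\rho$ is coordinatewise below a convex combination of the $\rho_T$. By the separating hyperplane theorem, it is enough to find, for each $c\in\mathbb R_+^X$, a set $T$ with $c\cdot\rho\le c\cdot\rho_T$.

Let $\Psi$ be the least nonnegative concave function on $[0,1]$ with $\Psi(F(v))\ge c_v$ for all $v\in X$, and let $T$ be the set of $v$ where equality holds. Then $\Psi$ is a test function, $\psi$ is constant on each cell of $T$, and $\Psi(0)=0$ unless $0\in T$. In particular $m_0\Psi(0)=0$. Since $\rho_T([0,w])+m_0$ is the mean of the cell containing $w$, \eqref{eq:parts} gives
\[
c\cdot\rho\le\int\Psi(F)\,d\rho\le\E[\psi(w)w]=\int\Psi(F)\,d\rho_T=c\cdot\rho_T .\qedhere
\]
\end{proof}

For an interval $I=[y,z)\subseteq\Omega$, define
\[
h_I(t)=\int_I\big(t-(w-y)\big)_+f(w)\,dw .
\]
This is the gain on $I$ when type $y$ has extra action $t$ and there is no further reward in $I$. By \eqref{eq:rec},
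\begin{equation}\label{eq:h}
\int_Id_\rho f\ge h_I(d_\rho(y)),\quad\text{with equality if $\rho$ has no atom in $(y,z)$.}
\end{equation}

\begin{corollary}\label{cor:cs}
Let $\rho$ be admissible, and let $I_1,\dots,I_k$ be disjoint intervals with left endpoints $y_1,\dots,y_k$. For some set $T$ of atoms of $\rho$,
\[
\sum_{i=1}^kh_{I_i}(d_\rho(y_i))\le\sqrt k\,\Gamma(\rho_T).
\]
\end{corollary}

\begin{proof}
Each $h=h_I$ is convex, nondecreasing and continuously differentiable, with $h(0)=0$. The derivative of $q\mapsto h(\sqrt q)^2$ is $h'(t)\cdot h(t)/t$ at $t=\sqrt q$, a product of nonnegative nondecreasing functions. So this map is convex and nondecreasing. By Proposition \ref{prop:round}, so is $\Lambda(\rho)=\sum_ih_{I_i}(d_\rho(y_i))^2$, and for some $T$,
\[
\Lambda(\rho)\le\Lambda(\rho_T)\le\Big(\sum_ih_{I_i}(d_{\rho_T}(y_i))\Big)^2\le\Gamma(\rho_T)^2 .
\]
The last step is \eqref{eq:h}. Now apply the Cauchy--Schwarz inequality.
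\end{proof}

\section{The square-root law.}\label{sec:sqrt}

\subsection{Noise multiplies the gain by at most $\sqrt N$.}

\begin{theorem}\label{thm:upper}
Under assumption A, suppose that a noisy $N$-threshold feedback has a monotone equilibrium with gain $\Gamma$. Then some type-Bm feedback with at most $N$ thresholds has a monotone equilibrium with gain at least $\Gamma/\sqrt N$.
\end{theorem}

\noindent\textbf{Remark}: For $N=1$, the theorem says that no monotone equilibrium of a garbled type-B feedback beats the best type-B equilibrium, whatever the population.

\begin{proof}
By Proposition \ref{prop:reduce}, $\Gamma=\Gamma(\rho)$ for an admissible $\rho$ with atoms $v_1<\dots<v_k$, where $k\le N$. Let $I_n=[v_n,v_{n+1})$, with $v_{k+1}=\bar w$. The equality case of \eqref{eq:h} and Corollary \ref{cor:cs} give
\[
\Gamma=\sum_{n=1}^kh_{I_n}(d_\rho(v_n))\le\sqrt N\,\Gamma(\rho_T)
\]
for some $T$ with $|T|\le N$. Part 3 of Proposition \ref{prop:reduce} implements $\rho_T$.
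\end{proof}

\subsection{One flag with a secret threshold attains the bound.}

\begin{theorem}\label{thm:lower}
Fix $\alpha,\beta>0$, an integer $N\ge1$ and $\delta\in(0,1)$. There exist a bounded population satisfying assumption A, whose density is monotone on each of $N+1$ intervals covering $\Omega$, and a secret threshold $\Theta$ with $N$ values, with the following properties. The feedback $L=1_{a\ge\Theta}$ has an equilibrium. Every one of its equilibria is monotone, uses both labels, and satisfies
\[
\Gamma\ge(1-\delta)\sqrt N\,\Gpart,\qquad V\ge(1-\delta)\Var(w).
\]
\end{theorem}

\noindent\textbf{Remark}: The comparison is between the worst equilibrium of the flag and the best equilibrium of any partitional feedback. The flag does not rely on beliefs about unused labels.

\begin{proof}
\emph{The population.} Let $s_{N+1}=0$, and let $s_n$ be the largest solution of $s-\sqrt s=s_{n+1}$, for $n=N,\dots,1$. Put $S_n=s_n/s_1$, $p_n=S_n-S_{n+1}$ and $c=s_1^{-1/2}$. Then
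\begin{equation}\label{eq:masses}
S_1=1,\qquad S_n=p_n+\dots+p_N,\qquad p_n=c\sqrt{S_n}.
\end{equation}
With probability $\varepsilon$, the type is drawn from a uniform \emph{background} on $[0,1)$. With probability $(1-\varepsilon)p_n$, it is uniform on the \emph{cluster} $K_n=[n\varepsilon^2,n\varepsilon^2+\varepsilon^4)$. The density is nonincreasing on each of the $N+1$ intervals cut out by the points $n\varepsilon^2$. Set
\[
\beta=\varepsilon^6/2,\qquad b=\sqrt{2\beta}=\varepsilon^3,\qquad U=\sqrt{\beta\varepsilon},\qquad z=(N+1)\varepsilon^2 .
\]
We let $\varepsilon\to0$ with $N$ and $\delta$ fixed. Note that $\varepsilon^4=o(U)$ and $U=o(b)$. Reputations lie in $[0,1]$, so \eqref{eq:env} gives $|d|\le b\sqrt r\le b$ in every equilibrium of every feedback.

\emph{Partitional feedback.} Since $a(\cdot)$ is nondecreasing, the types with a given label form an interval, which we call a pool. Let $I$ be the pool containing $z$. Almost all types below $I$ have $r\le z$, so they contribute at most $b\sqrt z=o(U)$ to the gain. The background contributes at most $\varepsilon b=o(U)$. All clusters lie below $z$, so only cluster types in $I$ remain.

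A type in $I$ with $d>0$ must play the lowest action $\theta$ that carries her label, since otherwise she could lower her action and keep the label. Such types lie in $[\theta-b,\theta)$, which meets at most one cluster, say $K_n$. Let $(1-\varepsilon)x$ be the mass of the cluster types in $K_n\cap I$, where we may assume $0<x\le p_n$. The pool $I$ contains all later clusters, so its reputation is at most
\[
z+\frac{\varepsilon/2}{(1-\varepsilon)(x+S_{n+1})}.
\]
These types therefore contribute at most $b\sqrt z+Ux/\sqrt{x+S_{n+1}}$. The last term increases with $x$, and by \eqref{eq:masses} it equals $cU$ at $x=p_n$. All of these estimates are uniform over feedbacks and equilibria, so
\begin{equation}\label{eq:part}
\Gpart\le(c+o(1))U .
\end{equation}

\emph{The secret threshold.} Let $\kappa=(\sum_n1/S_n)^{-1}$, and let $\Theta$ equal
\[
\theta_n=n\varepsilon^2+\frac{(1-\delta/2)U}{\sqrt{NS_n}}\quad\text{with probability }\lambda_n=\frac{\kappa}{S_n}.
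\]
Consider any strategy with $|d|\le b$, and let $m_1,m_0$ be the mean types of flagged and unflagged agents. Types above $z$ are always flagged and types below $\varepsilon^2-b$ never are. So both labels are used, and $m_0\le z$. For $n<N$, a type in $K_n$ cannot reach $\theta_{n+1}$. Hence
\[
\Prob(L=1)\le\varepsilon+\sum_np_n(\lambda_1+\dots+\lambda_n)=\varepsilon+\sum_n\lambda_nS_n=\varepsilon+N\kappa .
\]
The background above $z$ contributes $\varepsilon(1-z^2)/2$ to $\E[w1_{L=1}]$, so
\[
m_1-m_0\ge(1-o(1))\frac{\varepsilon}{2N\kappa}>0 .
\]
By Lemma \ref{lem:exist} an equilibrium exists, and by this inequality every equilibrium is monotone.

In an equilibrium, $\beta R$ jumps at $\theta_n$ by $\beta\lambda_n(m_1-m_0)\ge(1-o(1))U^2/(2NS_n)$. Reaching $\theta_n$ costs a type in $K_n$ at most $(1-\delta/2)^2U^2/(2NS_n)$. For small $\varepsilon$, every type in $K_n$ therefore reaches $\theta_n$. Since $d\ge0$ for all types, \eqref{eq:masses} gives
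\[
\Gamma\ge(1-\varepsilon)\sum_np_n\Big(\frac{(1-\delta/2)U}{\sqrt{NS_n}}-\varepsilon^4\Big)=\big(1-\delta/2-o(1)\big)\sqrt N\,cU .
\]
Comparing with \eqref{eq:part} proves the claim about $\Gamma$.

Finally, $\Prob(L=1)\ge(1-\varepsilon)N\kappa$ and $\mu=O(\varepsilon)$, so $m_1=O(\varepsilon)$ and $\Var(m(L))=O(\varepsilon^2)$. The background alone gives $\Var(w)\ge\varepsilon/12$, which proves the claim about $V$. Rescaling gives the result for the prescribed $\alpha$ and $\beta$.
\end{proof}

\section{Populations with few peaks.}\label{sec:peaks}

The population in Theorem \ref{thm:lower} has $N$ peaks. We now show that the number of peaks controls the value of noise, even for feedbacks with a continuum of levels.

\begin{theorem}\label{thm:peaks}
Under assumption A, suppose that $\Omega$ can be partitioned into $M$ intervals, on the interior of each of which $f$ is monotone. Then every monotone equilibrium of every feedback has gain
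\[
\Gamma\le\big(7+11\sqrt M\big)\,\GBm .
\]
No factor smaller than $\sqrt{M-1}$ works for all such populations.
\end{theorem}

\noindent\textbf{Remark}: The factor is $18$ for nonincreasing densities, the class for which \cite[Section 4.1]{RS} compares types A and B. It is less than $23$ for single-peaked densities. It does not depend on $\alpha$, $\beta$ or the tail of $F$.

\medskip
\noindent\textbf{Remark}: The proof separates two regimes. Where only a small share of the nearby agents respond to a reward, the gain is comparable to $d^2$, which is convex, and removing the noise costs a constant factor. Where most of them respond, the gain is comparable to $d$. Each monotone piece needs only two intervals of the second kind, and Corollary \ref{cor:cs} then gives the square root.

\begin{proof}
The last sentence of the theorem follows from Theorem \ref{thm:lower} with $N=M-1$, and it is trivial for $M=1$. For the upper bound, put
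\[
g=\GBm\in(0,\infty),\qquad\gamma=\frac{4g}{3\sqrt M}.
\]
By Proposition \ref{prop:reduce}, $\Gamma(\rho_T)\le g$ for all $T$, and it suffices to bound $\Gamma(\rho)$ for an admissible $\rho$. Write $d=d_\rho$.

We begin with two estimates. Let $I$ be an interval of mass $p$ on which $f\ge c>0$, and let $h=h_I(t)$. The type with mass $s$ of $I$ below her is within $s/c$ of the left endpoint, so $h\ge\int_0^p(t-s/c)_+\,ds$. Hence
\begin{align}
pt&\le h+\gamma/2 &&\text{if }p^2\le\gamma c,\label{eq:narrow}\\
ct^2/2&\le h+h^2/(2\gamma)&&\text{if }p^2\ge\gamma c.\label{eq:wide}
\end{align}
Indeed, with $k=p^2/c$ we always have $h\ge pt-k/2$, which gives \eqref{eq:narrow}. If $ct\le p$, then $h\ge ct^2/2$. If $ct>p$, then $h>k/2$ and $ct^2/2=(pt)^2/(2k)\le(h+k/2)^2/(2k)\le h+h^2/(2k)$. This gives \eqref{eq:wide}.

\emph{Step 1: cutting each piece.} Consider one of the $M$ pieces, $[x_0,x_\infty)$, and let $P(x)=F(x_\infty)-F(x)$. We cut it into a head, a body and a tail. The head and the body may be empty.

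Suppose $f$ is nondecreasing on the piece. Let $y$ be the infimum of the interior points with $P(x)^2\le\gamma f(x)$, and let $c=P(y)^2/\gamma$. Then $y<x_\infty$, $f\le c$ on $(x_0,y)$ and $f\ge c$ on $(y,x_\infty)$. There is no head, the body is $[x_0,y)$, and the tail is $[y,x_\infty)$.

Otherwise $f$ is nonincreasing. Define $x_j$ by $P(x_j)=2^{-j}P(x_0)$. Let $C_j=[x_j,x_{j+1})$, with mass $p_j=P(x_j)/2$, and let $c_j=f(x_{j+1})>0$. Then $f\ge c_j$ on $C_j$ and $f\le c_j$ on $C_{j+1}$. The second inequality gives
\[
p_j^2/c_j\le4p_{j+1}|C_{j+1}|\le4P(x_{j+2})\,x_{j+2},
\]
which tends to $0$ because the mean is finite. Let $J$ be the least $j\ge0$ with $p_j^2<\gamma c_j$, and put $y=x_J$. The tail is $[y,x_\infty)$. If $J\ge1$, the head is $C_0$ and the body is $C_1\cup\dots\cup C_{J-1}$.

In both cases the tail $I=[y,x_\infty)$ satisfies
\begin{equation}\label{eq:tail}
P(y)\,t\le2h_I(t)+\gamma\qquad(t\ge0).
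\end{equation}
This is \eqref{eq:narrow}, applied to $I$ in the first case and to $C_J$ in the second.

\emph{Step 2: two auxiliary profiles.} For a test function $\Psi$ and points $x'\le x$ in the same piece, concavity and nonnegativity give
\begin{equation}\label{eq:move}
\Psi(F(x))\ge\frac{P(x)}{P(x')}\,\Psi(F(x')).
\end{equation}
Define $\sigma$ by placing one atom at the left endpoint of each tail and each head:
\[
\sigma(\{y\})=\int_{(y,x_\infty)}\frac{P(x)}{P(y)}\,\rho(dx),\qquad\sigma(\{x_0\})=\tfrac12\rho((x_0,x_1)).
\]
Define $\tau$ by placing, in each nonincreasing piece, the atoms
\[
\tau(\{x_j\})=\tfrac16\rho((x_j,x_{j+2})),\qquad0\le j\le J-2 .
\]
Heads and tails are disjoint, and $P(x)/P(x_0)\ge1/2$ on a head, so \eqref{eq:move} gives $\int\Psi(F)\,d\sigma\le\int\Psi(F)\,d\rho$. An atom of $\rho$ at $x\in C_i$ contributes to $\tau$ only at $x_i$ and $x_{i-1}$. By \eqref{eq:move}, $\Psi\circ F$ is at most $2\Psi(F(x))$ at the first point and $4\Psi(F(x))$ at the second. So $\int\Psi(F)\,d\tau\le\int\Psi(F)\,d\rho$ as well. Hence $\sigma$ and $\tau$ are admissible.

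\emph{Step 3: tails and heads.} On a tail $I$, \eqref{eq:rec} gives $d(w)\le d(y)+\sqrt{2\beta\rho((y,w])}$. By Jensen's inequality and then \eqref{eq:tail},
\[
\int_Idf\le P(y)\Big(d(y)+\sqrt{2\beta\sigma(\{y\})}\Big)\le2h_I(d(y))+2h_I(d_\sigma(y))+2\gamma .
\]
Here and below, $\int_I df$ denotes $\int_Id(w)f(w)\,dw$.

On a head $I=C_0$, put $t^2=d(x_0)^2+2\beta\rho((x_0,x_1))$ and $\tilde d(w)=(t-(w-x_0))_+$. By \eqref{eq:balance},
\[
\tfrac12d(w)^2+\int_{x_0}^wd\le\tfrac12t^2=\tfrac12\tilde d(w)^2+\int_{x_0}^w\tilde d\qquad(w\in I).
\]
Lemma \ref{lem:compare} gives $\int_{x_0}^wd\le\int_{x_0}^w\tilde d$. As $f$ is nonincreasing, it follows that $\int_Idf\le h_I(t)$. Moreover, $h_I'$ is concave and vanishes at $0$, so $h_I'(s)/s$ is nonincreasing. Thus $q\mapsto h_I(\sqrt q)$ is concave, and hence subadditive. Since $t^2\le d(x_0)^2+2d_\sigma(x_0)^2$, we obtain
\[
\int_Idf\le h_I(d(x_0))+2h_I(d_\sigma(x_0)).
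\]

There are at most $2M$ heads and tails, of which $M$ are tails. Applying Corollary \ref{cor:cs} to $\rho$ and to $\sigma$, their total contribution to $\Gamma(\rho)$ is at most
\begin{equation}\label{eq:ends}
4\sqrt{2M}\,g+2M\gamma .
\end{equation}

\emph{Step 4: bodies.} For a profile $\nu$, let $\Lambda(\nu)$ be the sum over all pieces of the following terms:
\[
\int_{x_0}^yd_\nu f+\frac c2\,d_\nu(y)^2\quad\text{(nondecreasing piece)},\qquad
\sum_{j=0}^{J-2}\frac{c_j}2\,d_\nu(x_j)^2\quad\text{(nonincreasing piece)}.
\]
We claim that $\Lambda$ is convex and nondecreasing on profiles with any fixed finite support. For the second kind of term this is Proposition \ref{prop:round}. For the first kind, let $\xi_t$ be the left endpoint of $\{x\in(x_0,y):f(x)>t\}$, or $y$ if this set is empty. By \eqref{eq:balance}, the term equals
\[
\int_0^c\Big(\int_{\xi_t}^yd_\nu+\tfrac12d_\nu(y)^2\Big)dt=\int_0^c\Big(\beta\nu((\xi_t,y])+\tfrac12d_\nu(\xi_t)^2\Big)dt,
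\]
and the claim follows from the same proposition.

Apply \eqref{eq:wide} to the tail of each nondecreasing piece, and to the intervals $C_0,\dots,C_{J-2}$ of each nonincreasing piece. These intervals and the bodies of the nondecreasing pieces are all disjoint. So \eqref{eq:h} gives $\Lambda(\nu)\le\Gamma(\nu)+\Gamma(\nu)^2/(2\gamma)$ for every profile $\nu$. Using this for $\nu=\rho_T$, part 2 of Proposition \ref{prop:round} shows that
\[
\Lambda(\nu)\le g+g^2/(2\gamma)\quad\text{for every admissible }\nu .
\]

The gain of $\rho$ on the body of a nondecreasing piece is at most that piece's term in $\Lambda(\rho)$. In a nonincreasing piece, \eqref{eq:balance} gives, for $0\le j\le J-2$,
\[
\int_{C_{j+1}}df\le c_j\Big(\tfrac12d(x_j)^2+\beta\rho((x_j,x_{j+2}))\Big)\le\frac{c_j}2d(x_j)^2+6\cdot\frac{c_j}2d_\tau(x_j)^2 .
\]
The bodies therefore contribute at most $\Lambda(\rho)+6\Lambda(\tau)\le7g+7g^2/(2\gamma)$. Adding \eqref{eq:ends} and substituting $\gamma$,
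\[
\Gamma(\rho)\le7g+\Big(4\sqrt2+\frac83+\frac{21}8\Big)\sqrt M\,g\le\big(7+11\sqrt M\big)g .\qedhere
\]
\end{proof}

\section{Privacy floors and non-monotone feedback.}\label{sec:privacy}

Theorems \ref{thm:upper} and \ref{thm:peaks} place no privacy requirement on the noiseless feedback, and they assume that the equilibrium being compared is monotone. Both restrictions are necessary.

\subsection{Under a privacy floor, one noisy threshold wins by any factor.}

The problem of maximizing the mean action subject to $V\ge V_{\min}$ is posed in \cite[Section 5.3]{RS}. For that problem, partitional feedbacks have no approximation guarantee. The competitor is Warner's randomized response \cite{Warner} applied to type-B feedback.

\begin{proposition}\label{prop:privacy}
For all $\alpha,\beta,K>0$ there exist a single-peaked population satisfying assumption A, a floor $V_{\min}$ and a noisy one-threshold feedback with the following properties. The feedback has an equilibrium. Each of its equilibria is monotone, meets the floor, and has more than $K$ times the gain of any equilibrium of a partitional feedback that meets the floor.
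\end{proposition}

\begin{proof}
By rescaling, we may take $\beta$ small. Let half of the population be uniform on $[0,1)$ and half uniform on the cluster $[\frac12,\frac12+\beta)$. Put $V_{\min}=\Var(w)-1/200$, so that the floor reads $\Var(m(L))\le1/200$.

The function $\Phi(x)=\Cov(w,1_{w\ge x})$ increases up to $\mu$ and then decreases. As $\beta\to0$, its values at $\frac14$ and $\frac34$ tend to $3/64$ and its maximum tends to $1/16$. So $1/25\le\Phi\le1/10$ on $[\frac14,\frac34]$ for small $\beta$.

Consider an equilibrium of a partitional feedback. If $[\frac14,\frac34]$ is not contained in one pool, the label determines $1_{w\ge x}$ almost surely for some $x$ in this interval. Then $\Phi(x)=\Cov(m(L),1_{w\ge x})$, so $\Var(m(L))\ge4\Phi(x)^2>1/200$. To meet the floor, the interval must therefore be pooled. Since $|d|\le\sqrt{2\beta}$, a cluster type then receives her equilibrium label by playing $w$, so $d=0$ on the cluster. By \eqref{eq:env} and $0\le u\le\beta$, the uniform half contributes at most $\beta/2$. Thus $\Gamma\le\beta/2$.

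Now let $\theta=\frac12+\sqrt\beta/10$. Show a flag with probability $3/5$ if $a\ge\theta$, and with probability $2/5$ otherwise. Under a nondecreasing strategy with $|d|\le\sqrt{2\beta}$, the types reaching $\theta$ are those above some $x\in[\frac14,\frac34]$. With $q=\Prob(L=1)\in[\frac25,\frac35]$, we get
\[
m_1-m_0=\frac{\Phi(x)}{5q(1-q)}\ge\frac4{125},\qquad
\Var(m(L))=\frac{\Phi(x)^2}{25q(1-q)}\le\frac1{600}.
\]
So an equilibrium exists by Lemma \ref{lem:exist}, and every equilibrium is monotone and meets the floor. Reaching $\theta$ earns at least $4\beta/625$ and costs a cluster type at most $\beta/200$, which is less. Hence $\Gamma\ge\frac12(\sqrt\beta/10-\beta)$, and the ratio of this bound to $\beta/2$ is unbounded as $\beta\to0$.
\end{proof}

\subsection{Without monotonicity, three thresholds win by any factor.}

\begin{proposition}\label{prop:nonmono}
For all $\alpha,\beta,K>0$ there exist a population with a nonincreasing density satisfying assumption A, and a flag shown exactly on a union of two intervals of actions, that has an equilibrium with gain more than $K\,\Gpart$.
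\end{proposition}

\begin{proof}
Fix $p\in(0,\frac12)$, and take $\beta$, $b$ and $U$ as in the proof of Theorem \ref{thm:lower}. Mix uniform laws on the cluster $[0,\varepsilon^4)$, on $[0,\varepsilon^2)$ and on $[0,1)$, with weights $p$, $1-p-\varepsilon$ and $\varepsilon$. By \eqref{eq:env} and $0\le u\le\beta$, the last two components contribute $O(\beta/\varepsilon^2)=o(U)$ in absolute value to the gain of any equilibrium.

Under a partitional feedback, the pool of a cluster type starts below $\varepsilon^4$. Its mean is at most $\E[w\mid w\ge\varepsilon^4]\le(1+o(1))\varepsilon$. By \eqref{eq:env}, $\Gpart\le(\sqrt2\,p+o(1))U$.

Now show the flag on $[\theta,b]\cup[2\varepsilon^2,\infty)$, where $\theta=U/(2\sqrt p)$. Under any strategy with $|d|\le b$, types in $(2b,\varepsilon^2)$ are unflagged and types above $3\varepsilon^2$ are flagged. So the flagged mass is at most $p+o(1)$, $m_0\le3\varepsilon^2$, and $m_1-m_0\ge(1-o(1))\varepsilon/(2p)$. An equilibrium exists by Lemma \ref{lem:exist}. The flag is worth at least $(1-o(1))U^2/(2p)$ and costs a cluster type at most $U^2/(8p)$. So the whole cluster plays $\theta$, and $\Gamma\ge(\sqrt p/2-o(1))U$. Choose $p$ small and then $\varepsilon$ small.
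\end{proof}

\section{Related works.}\label{sec:related}

\textbf{Reputation and category reporting:} The model, the three deterministic feedbacks and the privacy measure come from \cite{RS}, which extends \cite{BT}. Harbaugh \cite{Harbaugh} and Cartwright and Patel \cite{CP} study when reporting donations in categories raises giving. Ali and B\'enabou \cite{AB} study how visible actions should be when the principal also wants to learn from them. These papers show that the amount of disclosure matters. We bound how much remains to be gained beyond deterministic categories.

\medskip
\noindent\textbf{Random versus deterministic ratings:} The closest work is by Xiao \cite{Xiao}. In his model the market values the chosen quality, and the type scales its cost. He shows that randomization has no value when the type density is log-concave or increasing, and that every optimal rating is random when the density is decreasing and sufficiently log-convex. He credits Rodina and Farragut \cite{RF} with an earlier example in which randomization helps. These results identify when randomization helps, in a model different from ours. We are not aware of an earlier tight bound on the ratio between random and deterministic schemes in either model. Whitmeyer \cite{Whitmeyer} optimizes welfare over deterministic labels. Immorlica, Stoddard and Syrgkanis \cite{ISS} prove approximation guarantees for a small number of badges in a model of status.

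\medskip
\noindent\textbf{Majorization and ironing:} Admissibility is a form of the majorization constraint on interim reputations used by Saeedi and Shourideh \cite{SS} and in \cite{Xiao}. Saeedi and Shourideh also impose monotonicity, on the ground that an agent can hide good performance. Part 2 of Proposition \ref{prop:round} is a finite version of the extreme point theorem of Kleiner, Moldovanu and Strack \cite{KMS}, and its proof is the concavification argument found in Rayo \cite{Rayo} and Onuchic and Ray \cite{OR}. We claim no novelty for these steps. Our bounds come from applying them to squared extra actions instead of the provider's objective.

\medskip
\noindent\textbf{Other related works:} Moldovanu and Sela \cite{MS} show that convex costs can make it optimal to divide a contest prize, and the same force drives Theorem \ref{thm:lower}. Pooling distant types, as in Proposition \ref{prop:nonmono}, is familiar from Rayo and Segal \cite{RSeg}.

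\section{Discussion and extensions.}\label{sec:discussion}

\noindent\textbf{Gain versus total action.} Our ratios leave out the mean action $\mu$ that agents supply without feedback. If it is included, the ratio is never more than two. Indeed, every equilibrium has mean action at most $\mu+\sqrt{2\beta\mu}$, while the single threshold given by $T=\{0\}$ yields $\E[\max(w,\sqrt{2\beta\mu})]\ge\max(\mu,\sqrt{2\beta\mu})$. In our examples the gain is small compared with $\mu$, so they concern the effect of the intervention and not the total.

\medskip
\noindent\textbf{Constants.} The factor $\sqrt N$ is exact. In Theorem \ref{thm:peaks} only the order $\sqrt M$ is tight, and we do not know the best constant even for nonincreasing densities.

\medskip
\noindent\textbf{Equilibrium selection.} Theorems \ref{thm:upper} and \ref{thm:peaks} construct one good equilibrium of a type-Bm feedback. That feedback may have other equilibria with smaller gains. A guarantee that holds in all of them would be a stronger result.

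\medskip
\noindent\textbf{Other costs and privacy.} Our proofs use the quadratic cost through \eqref{eq:rec}, and we make no claim for other convex costs. We also do not solve the privacy-constrained problem of \cite{RS}. Proposition \ref{prop:privacy} shows that a solution, or even a constant-factor approximation, must in general look beyond partitional feedbacks.

\section{Conclusions.}\label{sec:conclusion}

We measured how far noise can improve the deterministic feedbacks of \cite{RS}. With quadratic costs and monotone equilibria, the worst-case ratio of gains is exactly $\sqrt N$ for $N$ thresholds, and it is of order $\sqrt M$ for densities with $M$ monotone pieces. One flag with a secret threshold attains both rates. A provider facing a single-peaked population therefore loses only a constant factor by using noiseless thresholds, provided that it has no privacy floor, is confined to monotone equilibria, and can select the equilibrium.

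\section{Appendix: Two elementary lemmas.}

\begin{lemma}\label{lem:compare}
Let $d,\tilde d\ge0$ be locally bounded measurable functions on $[x,x')$, and let $\eta\ge0$. Suppose that for almost every $w$,
\[
\tfrac12d(w)^2+\int_x^wd\le\tfrac12\tilde d(w)^2+\int_x^w\tilde d+\eta .
\]
Then $\int_x^wd\le\int_x^w\tilde d+\eta$ for every $w\in[x,x')$.
\end{lemma}

\begin{proof}
The function $e(w)=\int_x^w(d-\tilde d)$ is locally absolutely continuous, with $e(x)=0$. Almost everywhere on $\{e>\eta\}$, the hypothesis gives $d<\tilde d$, that is, $e'<0$. So $e$ never exceeds $\eta$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $\bar w=1$. Consider a feedback with labels $0$ and $1$, whose probability $\pi(a)$ of label $1$ is an upper semicontinuous step function with finitely many steps. Suppose that every nondecreasing strategy with $|a(w)-w|\le\sqrt{2\beta}$ gives both labels positive probability and yields conditional means $m_1>m_0$. Then an equilibrium exists.
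\end{lemma}

\begin{proof}
For $\Delta\in[0,1]$, let each type maximize $\beta\Delta\pi(a)-(a-w)^2/2$. A maximizer exists, lies within $\sqrt{2\beta}$ of $w$, and is either $w$ or a discontinuity point of $\pi$. Every selection of maximizers is nondecreasing in $w$, so the maximizer is unique for all but countably many $w$. For each of the remaining types, it is the unique best of finitely many candidates, and so it is locally constant in $\Delta$. By dominated convergence, the resulting difference $m_1-m_0\in(0,1]$ is continuous in $\Delta$. It has a fixed point by the intermediate value theorem, and this fixed point defines an equilibrium.
\end{proof}

\end{document}
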